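# SEQUENTIAL TESTING UNDER LATENT HETEROGENEITY WITHOUT REFERENCE DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We test whether a data stream can be explained by $K$ stable subpopulations when nothing is known about them except $K$. Under the null, an arbitrary hidden label sequence is chosen first. The observations are then drawn independently from $K$ unknown distributions on a standard Borel space, and no reference sample is available. We construct one e-process that is valid under this null and has power one against every stationary ergodic process outside it. Against each such process, no e-process grows faster, and the stopping time is first-order optimal as $\alpha\downarrow0$. We also find exact distribution-free pivots: barring ties, the permutation that sorts any $K+1$ prespecified real observations is even with probability one half. The underlying antisymmetry generates all bounded bets whose null mean is exactly one. From it we build a test martingale, updated in blocks, with the best growth rate available to exact bets. This rate is optimal among all e-processes for $K\le2$, but for every $K\ge3$ it can vanish against a detectable alternative. Finally, for $K=3$, it is undecidable whether a given hidden Markov model is a detectable alternative.

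## 1 INTRODUCTION

A monitor for a heterogeneous population should tolerate changes in composition and react to other changes. Anonymous (2026) make this precise by testing whether an i.i.d. stream comes from the convex hull of $K$ reference distributions. Their procedure, SeqGoF, is anytime-valid and has power one for characteristic kernels. It requires the references, either exactly or through a separate sample from each.

In the motivating applications, such as cell types in cytometry, the subpopulations are latent (Banerjee et al., 2020). The references are then unavailable, and their proportions may drift during monitoring. Anonymous (2026) close by asking for a two-sample version in which both streams have unknown proportions.

We remove the references altogether. Our null says only that the stream interleaves $K$ i.i.d. sequences, in an unknown order that does not depend on their values. Several streams, each with its own changing proportions, can be read in rotation as one such stream.

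This null contains every i.i.d. process and every sequence taking at most $K$ values, so it may seem untestable. However, among any $K+1$ observations, two share a label. We do not know which two, but swapping them preserves the joint law, and every swap reverses the parity of the sorting permutation. In the absence of ties, that parity is therefore a fair coin.

We determine how much evidence a stationary ergodic stream carries against this null and give a test that collects it at the optimal rate (Theorems 1–3). We then determine how much of that evidence can be collected through parity alone (Theorems 4 and 5). The two amounts agree for $K\le2$ and can differ for every $K\ge3$.

**Related work.** The case $K=1$ is online testing of exchangeability (Vovk, 2021; Ramdas et al., 2022). In that case our parity bet reduces to the pairwise betting of Saha & Ramdas (2024). Hore & Ramdas (2026) study the number of contiguous exchangeable segments, whereas our labels may change at every step. Recent general results on sequential testability and optimal betting concern i.i.d. models (Shekhar, 2025; Ramdas, 2026a;b). Ryabko (2012) studies consistent tests between classes of discrete ergodic processes.

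The closest work on latent classes estimates the order of a hidden Markov model. Gassiat & Boucheron (2003) obtain optimal error exponents on finite alphabets, and Lehéricy (2019) proves nonparametric consistency under rank conditions. Both assume Markov labels. Kasahara & Shimotsu (2014) and Kwon & Mbakop (2021) use matrix or operator ranks to count the components of multivariate mixtures. Our guarantees need no label model, rank condition or smoothness.

Several ingredients are borrowed. Theorems 1–3 combine the method of types (Hoeffding, 1965), reverse information projections (Grünwald et al., 2024), and the use of closure under conditioning (Brandão et al., 2020). Zhang et al. (2024) showed that, for polytope nulls, the existence of exact e-values is governed by the linear span rather than the convex hull. Unbiased determinant estimates appear in Kong (2020). Our proof of Theorem 5 uses Pólya's theorem as Mossel & Peres (2005) do, together with a telescoping sum familiar from catalysis (Duan et al., 2005). We know of no earlier parity pivot for $K\ge2$ and no earlier optimal test of this null.

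**Main contributions.** First, we give an anytime-valid test without references that is first-order optimal against all stationary ergodic alternatives simultaneously. Second, we characterize all bounded exact bets. Third, we find and attain the optimal growth rate of exact bets, which yields a de Finetti-type theorem for two latent classes. Fourth, we prove that positivity of the optimal rate is undecidable for three classes.

## 2 PROBLEM FORMULATION

Let $\mathcal X$ be a standard Borel space. For distributions $F=(F_1,\dots,F_K)$ on $\mathcal X$ and a finite or infinite label sequence $z$ in $[K]=\{1,\dots,K\}$, put $F_z=\bigotimes_iF_{z_i}$. The null class for the stream $Y_1,Y_2,\dots$ is

$$\mathcal P_K=\Big\{\int F_z\,\pi(dz):\ F\text{ arbitrary},\ \pi\text{ a probability measure on }[K]^{\mathbb N}\Big\}.\tag{1}$$

The labels may be dependent and nonstationary, but they do not react to the observations.

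Let $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$. A level-$\alpha$ test is a stopping time $\tau$ with $P(\tau<\infty)\le\alpha$ for all $P\in\mathcal P_K$. We study power under a stationary ergodic law $Q$, whose $n$-dimensional marginal is $Q_n$.

Two classes of laws on $\mathcal X^n$ will be needed:

$$\mathcal C_n(F)=\operatorname{conv}\{F_z:z\in[K]^n\},\qquad \mathcal L_n(F)=\big\{\text{probability measures in }\operatorname{span}\{F_z:z\in[K]^n\}\big\}.$$

Write $\mathcal C_n$ and $\mathcal L_n$ for their unions over $F$. Thus $\mathcal C_n$ consists of the null marginals, while $\mathcal L_n$ also permits negative label weights. Define, with values in $[0,\infty]$,

$$\Gamma_K(Q)=\sup_{n\ge1}\frac1n\inf_{\nu\in\mathcal C_n}\mathrm{KL}(Q_n\|\nu),\qquad \Gamma_K^{\rm lin}(Q)=\sup_{n\ge1}\frac1n\inf_{\nu\in\mathcal L_n}\mathrm{KL}(Q_n\|\nu).\tag{2}$$

## 3 TESTING LATENT HETEROGENEITY VIA BETTING

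### 3.1 EXACT BETS AND THE E-PROCESS

A *bet* is a nonnegative function of finitely many observations whose mean is at most one under every null law. It is *exact* if that mean always equals one. An *e-process* is a nonnegative adapted process whose null mean is at most one at every stopping time.

**Parity bets.** Call $g:\mathcal X^n\to\mathbb R$ *alternating* if there is a set of $K+1$ coordinates such that exchanging any two of them changes the sign of $g$.

**Lemma 1.** *Every bounded measurable alternating function has mean zero under every $P\in\mathcal P_K$.*

To see this, fix the labels $z$. Two of the $K+1$ coordinates have the same label. Exchanging them preserves $F_z$ and negates $g$, so $\int g\,dF_z=0$. Averaging over $z$ proves the lemma.

For real data, split the stream into blocks of length $K+1$. Let $\xi_j$ be the sign of the permutation that sorts block $j$, with $\xi_j=0$ if there is a tie. Then $\prod_{i\le j}(1+\beta_i\xi_i)$ is a nonnegative martingale under every null law. The stake $\beta_i\in[-1,1]$ may depend on earlier blocks and on the unordered values in block $i$. For example, $\beta_i=1$ rejects a strictly increasing stream after $(K+1)\lceil\log_2(1/\alpha)\rceil$ observations.

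**Window frequencies.** The optimal test uses windows of all lengths. Fix nested finite measurable partitions $\mathcal A_1,\mathcal A_2,\dots$ that separate the points of $\mathcal X$, and treat the cells of $\mathcal A_j$ as a finite alphabet. For a law $\mu$ on $\mathcal A_j^r$, let

$$D_{j,r}(\mu)=\min_{\nu\in\mathcal C_r}\mathrm{KL}(\mu\|\nu),$$

where $\mathcal C_r$ is formed on that alphabet. This is finite because $\mathcal C_r$ contains the uniform law.

Let $\widehat\mu_{t,j,r}$ be the empirical law of the cells of the $t-r+1$ overlapping windows of length $r$ in $Y_1,\dots,Y_t$. Set

$$S_{t,j,r}=\frac{\exp\{\frac{t-r+1}{r}D_{j,r}(\widehat\mu_{t,j,r})\}}{(t+1)^{|\mathcal A_j|^r}},\qquad M_t=\sum_{s=1}^t\sum_{j,r=1}^{s}\frac{2^{-j-r}}{s(s+1)}\,S_{s,j,r}.\tag{3}$$

The test rejects at $\tau_\alpha=\inf\{t:M_t\ge1/\alpha\}$.

**Remark 1.** Known references can be held fixed in (1)–(3). Theorems 1–3 then hold with the same proofs, a known component being lifted to itself in Lemma 2(d). If all references are known and the data are i.i.d. from $P$, the rate is $\min_w\mathrm{KL}(P\|\sum_kw_kF_k)$. This is the setting of SeqGoF.

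### 3.2 THEORETICAL GUARANTEES

**Theorem 1.** *For every $P\in\mathcal P_K$, $\mathbb E_P[\sup_tM_t]\le1$. Hence $(M_t)$ is an e-process and $\tau_\alpha$ has level $\alpha$.*

To give explicit bounds on the growth rate, let $I_n=\mathrm{KL}(Q_n\|Q_1^{\otimes n})$. This sequence is superadditive, so $I(Q):=\lim_nI_n/n=\sup_nI_n/n$ exists. For a measurable kernel $k$ with separable RKHS and $k(x,x)\le1$, let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $\mathbb E_Q[k(Y_1,\cdot)\otimes k(Y_2,\cdot)]$.

**Theorem 2 (Optimal growth).** *Let $Q$ be stationary and ergodic.*

*(i) $t^{-1}\log M_t\to\Gamma_K(Q)$, $Q$-almost surely.*

*(ii) Every sequence of bets $E_t(Y_1,\dots,Y_t)$, and so every e-process, satisfies $\limsup_tt^{-1}\log E_t\le\Gamma_K(Q)$, $Q$-almost surely.*

*(iii) $\Gamma_K(Q)>0$ if and only if $Q\notin\mathcal P_K$. Moreover,*

$$\Gamma_K(Q)\ge\max\Big\{I(Q)-\log K,\ \frac14\sum_{i>K}\lambda_i^2\Big\}.\tag{4}$$

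**Theorem 3 (Optimal stopping time).** *Let $Q\notin\mathcal P_K$ be stationary and ergodic. Almost surely, $\tau_\alpha<\infty$ for all $\alpha\in(0,1)$, and*

$$\frac{\tau_\alpha}{\log(1/\alpha)}\longrightarrow\frac1{\Gamma_K(Q)}\qquad\text{as }\alpha\downarrow0,$$

*where $1/\infty=0$. If $\Gamma_K(Q)<\infty$, then every family $(\tau'_\alpha)$ of level-$\alpha$ tests satisfies, for each $\eta\in(0,1)$,*

$$Q\Big(\tau'_\alpha\le(1-\eta)\frac{\log(1/\alpha)}{\Gamma_K(Q)}\Big)\longrightarrow0\qquad\text{as }\alpha\downarrow0.$$

The number of classes need not be specified in advance. Write $M_t^{(K)}$ for (3) with $K$ classes.

**Corollary 1.** *Under every $P\in\mathcal P_{K_0}$, with probability at least $1-\alpha$, $\min\{K:M_t^{(K)}<1/\alpha\}\le K_0$ for all $t$. Under every stationary ergodic $Q$, $\min\{K:M_t^{(K)}<t\}$ converges almost surely to $K^*=\inf\{K:Q\in\mathcal P_K\}\in\mathbb N\cup\{\infty\}$.*

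The first claim is Theorem 1 with $K=K_0$. For the second, $M_t^{(K)}$ grows exponentially for each $K<K^*$ by Theorem 2. If $K^*<\infty$, then $M_t^{(K^*)}$ is almost surely bounded by Theorem 1.

We turn to exact bets, starting with a converse to Lemma 1.

**Theorem 4 (Completeness of parity).** *A bounded measurable $E:\mathcal X^n\to[0,\infty)$ is an exact bet if and only if $E-1$ is a finite sum of bounded measurable alternating functions.*

Even for $K=1$, a nontrivial test martingale requires a coarser filtration than $(\mathcal F_t)$ (Vovk, 2021; Ramdas et al., 2022). We update at the square times.

**Theorem 5 (Optimal exact betting).** *There is a positive process $(W_j)_{j\ge0}$ with $W_0=1$ that is an $(\mathcal F_{j^2})$-martingale under every $P\in\mathcal P_K$ and satisfies, for every stationary ergodic $Q$,*

$$j^{-2}\log W_j\longrightarrow\Gamma_K^{\rm lin}(Q)\qquad Q\text{-almost surely}.$$

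*Every sequence of exact bets $E_t(Y_1,\dots,Y_t)$ has $\limsup_tt^{-1}\log E_t\le\Gamma_K^{\rm lin}(Q)$, $Q$-almost surely.*

*If $K\le2$, then $\Gamma_K^{\rm lin}=\Gamma_K$. For every $K\ge3$, some stationary ergodic $Q$ on a finite alphabet has $0=\Gamma_K^{\rm lin}(Q)<\Gamma_K(Q)$.*

The main step, Lemma 3, turns a long product of conservative bets into an exact bet. The loss in log wealth is bounded independently of the length of the product.

For $K=1$, the vanishing means in Lemma 1 are equivalent to exchangeability, which characterizes the i.i.d. laws among ergodic ones. The next result is the analogue for two classes.

**Corollary 2.** *A stationary ergodic $Q$ belongs to $\mathcal P_2$ if and only if every bounded measurable function of finitely many observations that is alternating in three coordinates has $Q$-mean zero.*

Necessity is Lemma 1. Conversely, the $W_j$ constructed in Appendix A.6 are bounded exact bets, so Theorem 4 gives $\mathbb E_QW_j=1$. They therefore cannot grow exponentially. Theorem 5 gives $\Gamma_2(Q)=0$, and Theorem 2(iii) gives $Q\in\mathcal P_2$.

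With three classes, membership cannot in general be settled by any finite computation.

**Theorem 6 (Undecidability).** *No algorithm decides whether $\Gamma_3(Q)>0$, given a stationary hidden Markov model $Q$ with an irreducible finite chain, rational parameters and four output symbols.*

## 4 EXAMPLES

**Example 1: Several i.i.d. streams.** Read $L$ independent streams with laws $P_1,\dots,P_L$ in rotation. Let $Q^{(l)}$ be the law when we start from stream $l$. Their average $Q$ is stationary and ergodic. Since $Q^{(l)}\le LQ$, the limits in Theorems 2, 3 and 5 also hold under each $Q^{(l)}$.

Put $\gamma(F)=L^{-1}\sum_l\min_w\mathrm{KL}(P_l\|\sum_kw_kF_k)$, with $w$ ranging over probability vectors. We claim that

$$n\gamma(F)-\log L\le\inf_{\nu\in\mathcal C_n(F)}\mathrm{KL}(Q_n\|\nu)\le n\gamma(F).\tag{5}$$

For the upper bound, take the product of the best mixtures for each starting point and use joint convexity of KL. For the lower bound, every one-step conditional law of $\nu$ is a mixture of the $F_k$. The chain rule then gives

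$$n\gamma(F)\le\frac1L\sum_l\mathrm{KL}(Q_n^{(l)}\|\nu)\le\mathrm{KL}(Q_n\|\nu)+\log L.$$

Hence $\Gamma_K(Q)=\inf_F\gamma(F)$. By Theorem 2(iii) and (5), this vanishes exactly when $P_1,\dots,P_L$ lie in the convex hull of $K$ distributions. In particular, two i.i.d. streams cannot refute a latent mixture with $K\ge2$.

**Example 2: Two streams with a drifting baseline.** Serial dependence makes the two-sample problem solvable. Suppose the baseline stream has stationary ergodic labels $Z_t$ and linearly independent components $F_1,\dots,F_K$. Suppose also that the matrix $\pi_{ab}=\Pr(Z_1=a,Z_2=b)$ is nonsingular. Alternate this stream with an independent i.i.d. stream from $P$.

If $P$ is a mixture of the $F_k$, the combined stream is null. Suppose instead that $P$ lies outside their span. With a random starting stream, $(Y_1,Y_3)$ has law

$$\tfrac12\sum_{a,b}\pi_{ab}F_a\otimes F_b+\tfrac12P\otimes P,$$

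which has rank $K+1$. Thus $Q_3\notin\mathcal L_3$, and Lemma 2(d) gives $\Gamma_K^{\rm lin}(Q)>0$. Both tests reject almost surely, without any labelled observation.

## 5 DISCUSSION

Stability of $K$ latent subpopulations can be tested at the optimal first-order speed against stationary ergodic alternatives, with no knowledge of the subpopulations. Exact bets see only the linear span of the components, while general bets also use the positivity of the label weights. This distinction first matters at $K=3$.

The elementary parity bets require only sorting. The two optimal procedures are theoretical constructions: (3) involves nonconvex minimization, and we do not bound the degree supplied by Pólya's theorem. Efficient versions and sharp guarantees at fixed $\alpha$ remain open. Labels that react to past observations fall outside our null.

## A PROOFS

We write $\nu f=\int f\,d\nu$. The symbol $\mathcal N$ stands for either $\mathcal C$ or $\mathcal L$. Let $M^{\rm lin}$ be the process (3) with $\mathcal L_r$ in place of $\mathcal C_r$.

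### A.1 Structure of the two classes

Let $\widehat{\mathcal X}$ be the inverse limit of the alphabets $\mathcal A_j$. It is compact and metrizable, its cells are clopen, and $\mathcal X$ embeds in it as a Borel subset. The *retraction* $\widehat{\mathcal X}\to\mathcal X$ fixes $\mathcal X$ and sends all other points to one point of $\mathcal X$.

Write $\mu^{[j]}$ for the law of the $\mathcal A_j$-cells under $\mu$. A *slice* of a law $\nu$ on $\mathcal X^n$ is a measure $\nu(Y_i\in\cdot\,,Y_{-i}\in B)$, where $Y_{-i}$ denotes the remaining coordinates.

**Lemma 2.**

*(a) The sets $\mathcal N_n(F)$ are convex. For fixed $F$, they are closed under products and under taking the law of some coordinates given a positive-probability event in the others. Applying one measurable map to all coordinates sends $\mathcal N_n$ into the corresponding class on the target space.*

*(b) $\nu\in\mathcal L_n$ if and only if its slices span a space of dimension at most $K$.*

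*(c) Each $\nu\in\mathcal L_n$ satisfies $\nu\le K^n\rho^{\otimes n}$ for some distribution $\rho$.*

*(d) For every law $\mu$ on $\mathcal X^n$, the following minima are attained, and*

$$\min_{\nu\in\mathcal N_n}\mathrm{KL}(\mu\|\nu)=\sup_j\ \min_{\nu\in\mathcal N_n\text{ on }\mathcal A_j}\mathrm{KL}(\mu^{[j]}\|\nu).$$

*(e) If $K\le2$, then $\mathcal L_n=\mathcal C_n$.*

*Proof.* (a) Apply each operation to $\nu=\sum_z\pi(z)F_z$. For conditioning, $\pi(z)$ is multiplied by the probability of the event under $F_z$. The other labels are then summed out, and the result is normalized.

(b) The slices of $\sum_z\pi(z)F_z$ lie in the span of the $F_k$. Conversely, choose a basis $F_1,\dots,F_m$, $m\le K$, of normalized slices, and bounded functions $h_b$ with $F_ah_b=\mathbb I(a=b)$. The map $v\mapsto\sum_a(vh_a)F_a$ fixes every slice. It therefore fixes $\nu$ when applied in any one coordinate. Applying it in all coordinates gives $\nu=\sum_z\nu(h_{z_1}\otimes\cdots\otimes h_{z_n})F_z$.

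(c) Regard the span of the $F_k$ as a subspace of $L^1(\sum_kF_k)$. Auerbach's lemma and the Hahn–Banach theorem give a basis $v_1,\dots,v_m$, $m\le K$, with $\|v_a\|_1=1$, and dual functions with $|h_a|\le1$. The coefficients of $\nu$ in the product basis are $\nu(h_{z_1}\otimes\cdots\otimes h_{z_n})\in[-1,1]$. Hence $\nu\le(\sum_a|v_a|)^{\otimes n}$, and we take $\rho=m^{-1}\sum_a|v_a|$.

(d) We first show that $\mathcal N_n$ is weakly compact on $\widehat{\mathcal X}$ and on finite alphabets. The class $\mathcal C_n$ is a continuous image of the compact set of pairs $(F,\pi)$. By (b), $\mathcal L_n$ is defined by the vanishing of the minors of order $K+1$ of the array $\nu(Y_i\in B',Y_{-i}\in B)$, with rows $B'$ and columns $(i,B)$. Clopen sets approximate all Borel sets in measure, so clopen $B,B'$ suffice. These conditions are weakly closed.

The finite-alphabet minima are thus attained, say at $\nu_j$. Let $s$ be their supremum. Lift $\nu_j$ to $\widehat{\mathcal X}^n$ by sending each cell to one of its points, and let $\nu$ be a weak subsequential limit of the lifts. For $i\le j$, data processing gives $\mathrm{KL}(\mu^{[i]}\|\nu_j^{[i]})\le s$.

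Let $j\to\infty$, using lower semicontinuity, and then let $i\to\infty$. Since the partitions generate the Borel sets, $\mathrm{KL}(\mu\|\nu)\le s$. Retraction fixes $\mu$ and does not increase the divergence, so we obtain such a $\nu$ on $\mathcal X^n$. The reverse inequality is data processing.

(e) This extends the rank-two fact of Cohen & Rothblum (1993), using irreducibility as in Blanchard et al. (2010). The case of a one-dimensional span is trivial. Otherwise, the probability measures in the span form a closed segment. Replace $F_1,F_2$ by its endpoints and write $\nu=\sum_z\pi(z)F_z$.

No $c\in(0,1)$ satisfies $F_2\ge cF_1$, since $(F_2-cF_1)/(1-c)$ would extend the segment. The same holds with the indices exchanged. So there are sets $B_k^m$ with $F_k(B_k^m)>0$ and $F_{3-k}(B_k^m)/F_k(B_k^m)\to0$. Therefore

$$\pi(z)=\lim_{m\to\infty}\frac{\nu(B_{z_1}^m\times\cdots\times B_{z_n}^m)}{\prod_iF_{z_i}(B_{z_i}^m)}\ge0.\qquad\square$$

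### A.2 Proof of Theorem 1

*Proof.* We treat both classes. Work on the alphabet $\mathcal A_j$, and let the first $t$ observations have law $\nu\in\mathcal N_t(F)$. Fix a value $\mu$ that $\widehat\mu_{t,j,r}$ takes with positive probability.

Let $\nu^*$ minimize $\mathrm{KL}(\mu\|\cdot)$ over the compact convex set $\mathcal N_r(F)$. The minimum is finite, because the average window law of $\nu$ belongs to this set and charges the whole support of $\mu$. Put $e=\mu/\nu^*$ on that support and $e=0$ elsewhere. Differentiating along the segment from $\nu^*$ to any $\nu'\in\mathcal N_r(F)$ gives $\nu'e\le1$.

Windows whose starting points agree modulo $r$ are disjoint. By Lemma 2(a) and successive conditioning, the product of $e$ over each such family has mean at most one. The AM–GM inequality over the $r$ families gives

$$\mathbb E_\nu\prod_{i=1}^{t-r+1}e(Y_i,\dots,Y_{i+r-1})^{1/r}\le1.$$

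On $\{\widehat\mu_{t,j,r}=\mu\}$ this product equals $\exp\{\frac{t-r+1}r\mathrm{KL}(\mu\|\nu^*)\}$. Hence

$$\nu(\widehat\mu_{t,j,r}=\mu)\,\exp\Big\{\frac{t-r+1}rD_{j,r}(\mu)\Big\}\le1.$$

There are at most $(t+1)^{|\mathcal A_j|^r}$ possible values of $\mu$, so $\nu S_{t,j,r}\le1$. The weights in (3) sum to at most one. Thus

$$\nu M_t\le1\quad(\nu\in\mathcal C_t),\qquad \nu M_t^{\rm lin}\le1\quad(\nu\in\mathcal L_t).\tag{6}$$

Since $M_t$ is nondecreasing, monotone convergence and Markov's inequality complete the proof. $\square$

### A.3 Proof of Theorem 2

*Proof.* Steps 1–3 apply to both classes, with $\Gamma$ and $M$ denoting the corresponding rate and process.

**Step 1: Lower bound on growth.** By the ergodic theorem, almost surely $\widehat\mu_{t,j,r}\to Q_r^{[j]}$ for all $j,r$. The function $D_{j,r}$ is lower semicontinuous, being a minimum of KL over a compact set. Keeping one term of (3) gives

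$$\liminf_tt^{-1}\log M_t\ge D_{j,r}(Q_r^{[j]})/r.$$

By Lemma 2(d), the supremum of the right side over $j$ and $r$ is $\Gamma$.

**Step 2: The information rate.** For $\nu\in\mathcal N_n$, Lemma 2(c) gives

$$\mathrm{KL}(Q_n\|\nu)\ge\mathrm{KL}(Q_n\|\rho^{\otimes n})-n\log K\ge I_n-n\log K.$$

Hence $I(Q)\le\Gamma+\log K$.

**Step 3: Upper bound on growth.** Assume $\Gamma<\infty$, since otherwise there is nothing to prove. By Step 2, the densities $q_t=dQ_t/dQ_1^{\otimes t}$ exist. We use the theorem of Barron (1985): for a stationary ergodic process with densities relative to an i.i.d. probability law, the normalized log density converges almost surely to the relative entropy rate. Here this gives $t^{-1}\log q_t(Y_1,\dots,Y_t)\to I(Q)$.

Fix $m$ and choose $\nu\in\mathcal N_m(F)$ with $a_m:=\mathrm{KL}(Q_m\|\nu)\le m\Gamma$. Let $\nu_1$ be its first marginal. Let $g$ and $g_1$ be the densities of the absolutely continuous parts of $\nu$ and $\nu_1$ relative to $Q_1^{\otimes m}$ and $Q_1$. Both $\log g$ and $\log g_1$ are $Q$-integrable, because $I_m$, $a_m$ and $\mathrm{KL}(Q_1\|\nu_1)\le a_m$ are finite. Also $\mathbb E_Q\log g=I_m-a_m$.

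For $t\ge2m$ and each residue modulo $m$, form a product law on $\mathcal X^t$. It uses $\nu$ on every complete window starting at that residue, and $\nu_1$ on each leftover coordinate. The average $\nu^{(t)}$ of these $m$ laws lies in $\mathcal N_t(F)$.

Let $p_t$ be the density of the absolutely continuous part of $\nu^{(t)}$ relative to $Q_1^{\otimes t}$. Concavity of the logarithm gives

$$\log p_t\ge\frac1m\sum_{i=1}^{t-m+1}\log g(Y_i,\dots,Y_{i+m-1})-\sum_{i\le m\text{ or }t-m<i\le t}|\log g_1(Y_i)|.$$

By the ergodic theorem, the first term is $t(I_m-a_m)/m+o(t)$ and the second is $o(t)$. Thus $R_t=q_t/p_t$ satisfies

$$\limsup_tt^{-1}\log R_t\le\Gamma+I(Q)-I_m/m\qquad Q\text{-almost surely}.\tag{7}$$

For every nonnegative $E_t(Y_1,\dots,Y_t)$, a change of measure gives

$$\mathbb E_Q[E_t/R_t]\le\nu^{(t)}E_t.\tag{8}$$

Suppose each $E_t$ has mean at most one throughout $\mathcal N_t$. Markov's inequality and the Borel–Cantelli lemma show that $E_t\le t^2R_t$ eventually, almost surely. Letting $m\to\infty$ in (7) gives $\limsup_tt^{-1}\log E_t\le\Gamma$. This proves (ii). Together with (6) and Step 1, it proves (i).

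**Step 4: Positivity.** If $Q\in\mathcal P_K$, then $\Gamma_K(Q)=0$ by definition. Conversely, suppose $\Gamma_K(Q)=0$. Lemma 2(d) gives $Q_n=\sum_z\pi^n(z)F^n_z$ for each $n$, with $\pi^n$ a probability vector.

Extend $\pi^n$ to $[K]^{\mathbb N}$ by appending the label 1. Take a weak subsequential limit $(F,\pi)$ of $(F^n,\pi^n)$, with the components viewed on $\widehat{\mathcal X}$. Then $Q$ and $\int F_z\,\pi(dz)$ agree on all finite products of cells, so they are equal. Retraction shows that $Q\in\mathcal P_K$.

The first bound in (4) is Step 2. For the second, put $C_\nu=\mathbb E_\nu[k(Y_1,\cdot)\otimes k(Y_2,\cdot)]$. For $\nu\in\mathcal C_2$, this operator has rank at most $K$. The Eckart–Young theorem and Pinsker's inequality give

$$\sum_{i>K}\lambda_i^2\le\|C_{Q_2}-C_\nu\|_{\rm HS}^2\le\|Q_2-\nu\|_1^2\le2\,\mathrm{KL}(Q_2\|\nu).$$

Now take $n=2$ in (2). $\square$

### A.4 Proof of Theorem 3

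*Proof.* Write $\Gamma=\Gamma_K(Q)>0$. Almost surely, each $M_t$ is finite and $M_t\to\infty$. So $\tau_\alpha$ is finite and tends to infinity as $\alpha\downarrow0$. Divide

$$\log M_{\tau_\alpha-1}<\log(1/\alpha)\le\log M_{\tau_\alpha}$$

by $\tau_\alpha$ and apply Theorem 2(i). This proves the first claim.

For the second, choose $m$ with $I(Q)-I_m/m<\eta\Gamma$, and put $t=\lfloor(1-\eta)\log(1/\alpha)/\Gamma\rfloor$. Applying (8) to $E_t=\mathbb I(\tau'_\alpha\le t)$ gives

$$Q(\tau'_\alpha\le t)\le Q\big(R_t>e^{(1+\eta)\Gamma t}\big)+\alpha e^{(1+\eta)\Gamma t}.$$

The first term tends to zero by (7), and the second is at most $\alpha^{\eta^2}$. $\square$

### A.5 Proof of Theorem 4

*Proof.* Sufficiency is Lemma 1. For necessity, put $g=E-1$, so that $F_zg=0$ for all $F$ and $z$. Let the group algebra $\mathcal R=\mathbb R[\mathfrak S_n]$ act on functions by permuting their arguments. Define $b_z\in\mathcal R$ as the sum of all permutations that preserve the labels $z$.

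Fix $z$ and $y\in\mathcal X^n$. For each label $k$ occurring in $z$, take $F_k$ proportional to $\sum_{i:z_i=k}w_i\delta_{y_i}$, with $w_i>0$. After clearing denominators, $F_zg$ is a polynomial in $w$ that vanishes on the positive orthant. Its coefficient of $w_1\cdots w_n$ is $(b_zg)(y)$. Hence $b_zg=0$.

For $S\subset[n]$ with $|S|=K+1$, let $a_S$ be the signed sum of the permutations of $S$. The families $(b_z)$ and $(a_S)$ are closed under conjugation. Therefore

$$J_1=\sum_z\mathcal Rb_z,\qquad J_2=\sum_Sa_S\mathcal R$$

are two-sided ideals.

The irreducible $\mathcal R$-modules are the Specht modules, indexed by Young diagrams (Sagan, 2001, Chapter 2). There are two cases.

- The diagram has at most $K$ rows. Its module occurs in the permutation module of the same shape. By Frobenius reciprocity, it has a nonzero vector fixed by the row group, so some $b_z$ acts nontrivially.
- The diagram has more than $K$ rows. A polytabloid is antisymmetric in the entries of its first column, so some $a_S$ acts nontrivially.

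Thus $J_1+J_2$ annihilates no irreducible module. Since $\mathcal R$ is semisimple, $J_1+J_2=\mathcal R$.

Write $1=x+\sum_Sa_Sr_S$ with $x\in J_1$ and $r_S\in\mathcal R$. Since $xg=0$, we obtain $g=\sum_Sa_S(r_Sg)$. Each summand is bounded, measurable and alternating. $\square$

### A.6 Proof of Theorem 5

**Lemma 3.** *Let $A$ be finite, and let $f:A^d\to(0,\infty)$ satisfy $\nu f<1$ for all $\nu\in\mathcal L_d$. There are constants $s,C$ such that, for every $b\ge s$, some exact bet $E_b$ on $(A^d)^b$ satisfies*

$$\log E_b(B_1,\dots,B_b)\ge\sum_{i=1}^b\log f(B_i)-C.$$

*Proof.* **Step 1: Polynomials and bets.** Each homogeneous polynomial $\Phi$ of degree $b$ in $\mu\in\mathbb R^{A^d}$ has a unique symmetric representative $E_\Phi$ such that

$$\Phi(\mu)=\sum_{B_1,\dots,B_b}E_\Phi(B_1,\dots,B_b)\prod_i\mu(B_i).$$

It is the symmetrization of any other representative. It is nonnegative when $\Phi$ has nonnegative coefficients.

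Consider the matrix with rows $x\in A$, columns $(i,c)\in[d]\times A^{d-1}$, and entries $\mu(y_i=x,\,y_{-i}=c)$. By multilinearity, its minor with rows $x_0,\dots,x_K$ and columns $(i_l,c_l)_{l=0}^K$ is represented by

$$\det\big[\mathbb I\{B_l(i_l)=x_k\}\big]_{k,l=0}^K\ \prod_{l=0}^K\mathbb I\{B_l(-i_l)=c_l\}.$$

This function is alternating in the coordinates $B_l(i_l)$. Let $J$ be the polynomial ideal generated by these minors. For homogeneous $\Phi\in J$, it follows that $E_\Phi$ is a sum of alternating functions.

**Step 2: A positivity certificate.** Put $\ell(\mu)=\sum_B\mu(B)$ and $\varphi(\mu)=\mu f$. Let $G$ be the sum of the squared minors, an empty sum being zero. By Lemma 2(b), the zero set of $G$ in the simplex is $\mathcal L_d$. So $G$ is bounded away from zero on the compact part of the simplex where $\varphi\ge1$. For large $\Lambda$, the homogeneous polynomial

$$H=\ell^{2K+1}(\ell-\varphi)+\Lambda G$$

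is therefore strictly positive on the simplex.

Pólya's theorem (1928) states that a homogeneous polynomial that is strictly positive on the simplex has nonnegative coefficients after multiplication by a sufficiently high power of $\ell$. Choose $N$ so that $p=\ell^NH$ has nonnegative coefficients, and set $s=N+2K+2$. Then

$$p\equiv\ell^{s-1}(\ell-\varphi)\pmod J.$$

**Step 3: Reusing the certificate.** For $b\ge s$, put $m=b-s+1$ and

$$\Phi=\ell^{s-1}\varphi^m+p\sum_{i=0}^{m-1}\varphi^i\ell^{m-1-i}.$$

Both terms have degree $b$ and nonnegative coefficients. Modulo $J$, the sum telescopes:

$$\Phi\equiv\ell^{s-1}\varphi^m+\ell^{s-1}(\ell^m-\varphi^m)=\ell^b.$$

The representative of $\ell^b$ is 1. By Step 1 and Lemma 1, $E_b:=E_\Phi$ is an exact bet.

This bet dominates the representative of $\ell^{s-1}\varphi^m$, which is the average of $\prod_{i\in S}f(B_i)$ over the $m$-element subsets $S\subset[b]$. By AM–GM, that average is at least $(\prod_if(B_i))^{m/b}$. The claim follows with $C=s\max|\log f|$. $\square$

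*Proof of Theorem 5.* **Step 1: Upper bound.** Let $E_t$ be exact and let $\nu=\sum_z\pi(z)F_z\in\mathcal L_t$. Then $\nu E_t=\sum_z\pi(z)=1$. Step 3 of Appendix A.3, applied to $\mathcal L$, gives the upper bound on growth.

**Step 2: Construction.** Put $f_d=(1+M_d^{\rm lin})/3$. This is a function of the $\mathcal A_d$-cells of $d$ observations. It is at least $1/3$, and by (6) its mean is at most $2/3$ throughout $\mathcal L_d$. Step 1 of Appendix A.3 and Fatou's lemma give

$$\liminf_dd^{-1}\mathbb E_Q\log f_d\ge\Gamma_K^{\rm lin}(Q).\tag{9}$$

Apply Lemma 3 to $f_d$, obtaining constants $s_d,C_d$.

Block $i$ consists of the times $(i-1)^2+1,\dots,i^2$. If it is shorter than $(s_d+1)d$, put $e_{i,d}=1$. Otherwise, for each offset $0,\dots,d-1$, skip that many observations and split the rest into as many consecutive words of length $d$ as fit. Apply the bet of Lemma 3 to these words, and let $e_{i,d}$ be the average over the offsets. Define

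$$W_j=\sum_{d\ge1}2^{-d}\prod_{i=1}^je_{i,d}.$$

For fixed $j$, all but finitely many products equal one, so $W_j$ is bounded.

Under a null law, given the labels and the earlier blocks, block $i$ has a law $F_z$. Each $e_{i,d}$ thus has conditional mean one, and $(W_j)$ is a martingale.

**Step 3: Growth.** Each window of length $d$ inside a long block is used by exactly one offset. Concavity of the logarithm gives

$$\log e_{i,d}\ge\frac1d\sum_{\text{windows }B\text{ in block }i}\log f_d(B)-C_d.$$

For fixed $d$, the function $\log f_d$ is bounded. Only $O(j)$ windows up to time $j^2$ cross a block boundary or lie in a short block. The ergodic theorem therefore yields

$$\liminf_jj^{-2}\log W_j\ge d^{-1}\mathbb E_Q\log f_d\qquad Q\text{-almost surely}.$$

With (9) and Step 1, this proves convergence to $\Gamma_K^{\rm lin}(Q)$.

**Step 4: Comparing the rates.** Equality for $K\le2$ is Lemma 2(e). For $K\ge3$, use Example 1 with $L=2^K+1$, alphabet $\mathbb Z_L$, and

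$$P_l(y)=L^{-1}\{1-\cos(2\pi(y-l)/L)\}.$$

These laws span a space of dimension at most three, so $\Gamma_K^{\rm lin}(Q)=0$.

We finish with a standard counting argument for nonnegative rank. Suppose every $P_l$ is a mixture of $F_1,\dots,F_K$, and put $Z_l=\{k:F_k(l)=0\}$. Since $P_l(l)=0$, the mixture for $P_l$ uses only components in $Z_l$. For $l'\ne l$ we have $P_l(l')>0$, so it uses a component outside $Z_{l'}$. The sets $Z_l$ are therefore distinct, contradicting $L>2^K$. By Example 1, $\Gamma_K(Q)>0$. $\square$

### A.7 Proof of Theorem 6

*Proof.* Given a probabilistic automaton with rational parameters over two letters $\{\mathsf a,\mathsf b\}$, it is undecidable whether some word $u$ has acceptance probability $p(u)>1/2$ (Paz, 1971; Blondel & Canterini, 2003). We reduce from this problem. Kliesch et al. (2014) prove a related undecidability result for positivity of matrix-product operators.

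**Step 1: The process.** On $\{1,2,3,4\}$, define

$$G_{\mathsf a}=\tfrac12(1,0,0,1),\quad G_{\mathsf b}=\tfrac12(0,1,1,0),\quad G_{\mathsf c}=\tfrac12(0,0,1,1),\quad G_{\mathsf d}=\tfrac12(1,1,0,0).$$

The first three are linearly independent, and $G_{\mathsf d}=G_{\mathsf a}+G_{\mathsf b}-G_{\mathsf c}$. The probability vectors in their span form a square with these four corners.

Draw a word $u=u_1\cdots u_r$ by repeatedly choosing $\mathsf a$, $\mathsf b$ or "stop" with equal probabilities. Run the automaton on it and form the phrase

$$\mathsf{a\,b\,b\,b\,c\,a}\ \ u_1\mathsf a\cdots u_r\mathsf a\ \ \mathsf{c\,a}\ T,$$

where $T=\mathsf d$ on acceptance and $T=\mathsf c$ otherwise. Let $(X_t)$ be the stationary concatenation of independent phrases, and draw $Y_t\sim G_{X_t}$ conditionally independently. This defines a rational finite hidden Markov model $Q$. Its reachable states form an irreducible chain, since each leads back to the start of a phrase.

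Two adjacent labels from $\{\mathsf b,\mathsf d\}$ occur only inside $\mathsf{bbb}$. Consequently,

$$X_1\in\{\mathsf a,\mathsf d\},\quad X_2,X_3\in\{\mathsf b,\mathsf d\}\quad\Longrightarrow\quad\text{a phrase starts at time }1.\tag{10}$$

**Step 2: If $p(u)\le1/2$ for all $u$, then $Q\in\mathcal P_3$.** Given the words and their positions, the observations are independent. The last observation of a phrase has law

$$p(u)G_{\mathsf a}+p(u)G_{\mathsf b}+(1-2p(u))G_{\mathsf c}.$$

Every observation is thus drawn from a mixture of $G_{\mathsf a},G_{\mathsf b},G_{\mathsf c}$, so $Q\in\mathcal P_3$.

**Step 3: The converse.** Suppose $Q\in\mathcal P_3$, with components $F_1,F_2,F_3$. Given $(Y_1,Y_2,Y_3)=(1,2,2)$, (10) shows that $Y_4,Y_5,Y_6$ have laws $G_{\mathsf b},G_{\mathsf c},G_{\mathsf a}$. By Lemma 2(a), these are mixtures of the $F_k$. The two triples then have the same span, so the $F_k$ lie in the square. Corners are extreme points, hence $\{F_1,F_2,F_3\}=\{G_{\mathsf a},G_{\mathsf b},G_{\mathsf c}\}$.

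By linear independence, the label weights of $Q_n$ are unique. They equal

$$\pi(z)=\mathbb E\prod_{t=1}^n\chi(X_t,z_t),\qquad z\in\{\mathsf a,\mathsf b,\mathsf c\}^n,$$

where $\chi(x,y)=\mathbb I(x=y)$ for $x\ne\mathsf d$, and $\chi(\mathsf d,\cdot)=(1,1,-1)$.

Fix $u$, and let $z$ be its phrase with $T=\mathsf c$. By (10), a nonzero product forces a phrase to start at time 1. That phrase contains no $\mathsf d$ before its last label, and the first $\mathsf c$ after its six-letter header marks the end of its word. Its word must therefore be $u$.

Thus $\pi(z)=w(1-2p(u))$, where $w>0$ is the probability that a phrase with word $u$ starts at time 1. Since $\pi(z)\ge0$, we get $p(u)\le1/2$.

By Theorem 2(iii), $\Gamma_3(Q)>0$ exactly when some word has $p(u)>1/2$. $\square$
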